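# The Critical Horizon for the Finite-Time Turnpike Property in Machine Learning

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gugat showed that a neural ODE trained with a non-smooth tracking term on $[t_0,T]$, $t_0>0$, reaches its target exactly when the penalty parameter is large. He expected the same for $t_0=0$. We determine how far this is true for $N$ samples in $\mathbb R^d$ and width $p$. For every Lipschitz $C^2$ activation and all labels $y$, we identify a number $T_*(y)\in[1,\infty]$ such that some penalty gives the finite-time turnpike property for all inputs near $y$ if and only if $T>T_*(y)$.

For one logistic neuron with trained inner weights and distinct labels, $T_*(y)$ is twice the largest Tukey depth of a label, minus one. For $N\ge d$, large penalties succeed on all fittable data with labels in general position exactly when $T>2\lfloor (N-d)/2\rfloor+1$. A second neuron lowers this threshold to $1$. For logistic networks with fixed bounded integer inner weights and bounded labels, $T_*(y)\ge 2^{-p}\exp(cN^{1/d})$. For identical fixed inner weights and equally spaced label projections of spread $\ell\le1$, we obtain $\log T_*(y)=(N-p)\log(1/\ell)+O(N)$ for $p\le N$.

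**Keywords:** neural ODE; finite-time turnpike property; non-smooth tracking term; Tukey depth; lower bound

## 1. Introduction

Let inputs $x^0=(x^0_1,\dots,x^0_N)$ and labels $y=(y_1,\dots,y_N)$ in $(\mathbb R^d)^N$ be given. One neural ODE of width $p$ moves all the samples:

$$
x(0)=x^0,\qquad x'=f(x,u),\qquad f(x,u)_j=\sum_{i=1}^p\sigma(a_i^\top x_j+b_i)\,w_i .
$$

The vectors $w_i,a_i\in\mathbb R^d$ form the columns of $W$ and $A$. Either $A$ is *trained* and the control is $u=(W,A,b)$, or $A$ is a *fixed* constant matrix and $u=(W,b)$. Controls are square integrable. The activation $\sigma$ is Lipschitz and $C^2$. The main examples are $\tanh$ and the logistic function $1/(1+e^{-z})$.

We write $|\cdot|$, $|\cdot|_\infty$ and $\|\cdot\|$ for the $\ell^1$, maximum and Euclidean norms over all entries. For $T,\gamma>0$, put $E(t)=|x(t)-y|$ and

$$
J_t(u)=\int_t^T E(s)+|x'(s)|+\frac1{2\gamma}\|u(s)\|^2\,ds. \tag{1}
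$$

The training problem is

$$
\mathbf P(T,\gamma):\qquad \text{minimize } J_0(u).
$$

For $N=1$ this is the problem of Gugat [1] with $t_0=0$, divided by $\gamma$. Theorem 1 of [1] gives exact arrival for large $\gamma$ when the tracking term starts at a time $t_0\in(0,T)$. Section 4 of [1] conjectures the same for $t_0=0$.

We do not assume that a minimizer exists, and use the following definitions.

- The problem has the *finite-time turnpike property from time $\tau\in(0,T)$* if $J_\tau(u_n)\to0$ for every minimizing sequence. In particular, every minimizer then satisfies $x=y$ and $u=0$ on $[\tau,T]$.
- The problem *misses the labels* if $\liminf_n\min_tE_n(t)>0$ for every minimizing sequence. This excludes the finite-time turnpike property.

Our main result is that there is a critical horizon, below which no penalty parameter works for all nearby inputs. To define it, let $\mathcal F(x)\subset\mathbb R^N$ be the set of vectors $\big(\sum_{i=1}^p c_i\sigma(a_i^\top x_j+b_i)\big)_{j=1}^N$. Here $c,b\in\mathbb R^p$ are arbitrary, and so is $A$ if it is trained. Set

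$$
\Lambda(x)=\{\lambda\in\mathbb R^N:\lambda^\top v\le|v|\text{ for all }v\in\mathcal F(x)\},\qquad
T_*(x)=\sup_{\lambda\in\Lambda(x)}|\lambda|_\infty\in[1,\infty]. \tag{2}
$$

The set $\Lambda(x)$ is closed, convex and symmetric. It is bounded exactly when $\mathcal F(x)$ spans $\mathbb R^N$. In that case it is the dual unit ball of the norm

$$
\rho_x(v)=\inf\Big\{\sum_k|v^k|:\ v=\sum_kv^k\text{ is a finite sum with }v^k\in\mathcal F(x)\Big\},
$$

so $T_*(x)=\max_j\rho_x(\mathbf 1_{\{j\}})$. For $V\in(\mathbb R^d)^N$, let $V^{(l)}\in\mathbb R^N$ collect the $l$-th coordinates and put $\rho_x(V)=\sum_l\rho_x(V^{(l)})$. Then

$$
|V|\le\rho_x(V)\le T_*(x)|V|,\qquad \rho_x(f(x,u))=|f(x,u)|. \tag{3}
$$

To correct one sample, the network may have to move other samples and bring them back. For the worst sample this costs path length $T_*$ per unit of error, whereas leaving the error in place costs $T$.

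Section 2 shows that $T_*$ is the exact local threshold. Section 3 computes it for trained sigmoidal networks and gives a global result. For one sample and the two activations above, the conjecture of [1] holds if and only if $T>1$. Section 4 proves much larger lower bounds for fixed $A$.

Finite-time turnpikes caused by non-smooth tracking terms were studied for linear systems in [2]. Example 1 there has a condition on the horizon, but every $T>0$ satisfies it once $\gamma$ is large. Exponential turnpike results for neural ODEs are given in [3,4]. For an $L^1$ control cost, [5] obtains a stopping time and a training error $O(1/T)$. Our comparison with an accelerated control adapts the time rescaling used there. Exact interpolation at any width, for ReLU and $d\ge2$, is proved in [6], and [7] uses differences of sigmoids to localize controls. These controllability results hold for every $T>0$.

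The norm $\rho_x$ is an atomic norm in the sense of [8]. Cheng, Li, Lin and Shen [9] use atomic norms to describe the minimal time in which bounded vector fields realize a map. Our fields have no speed limit, and the horizon decides whether fitting is optimal. We know of no earlier determination of this threshold in terms of width and data.

## 2. The Critical Horizon

**Theorem 1.** *Let $y$ and $T>0$ be given, with $A$ trained or fixed.*

*(a) If $T\le T_*(y)$, then for every $\gamma>0$ there are inputs arbitrarily close to $y$ for which $\mathbf P(T,\gamma)$ misses the labels.*

*(b) If $T>T_*(y)$, there are $\gamma_0,c,C>0$ such that, for $\gamma\ge\gamma_0$ and $0<|x^0-y|\le c\gamma^{-3}$, the problem has the finite-time turnpike property from time $C\gamma|x^0-y|^{1/3}<T$.*

*(c) Suppose that one vector $\lambda$ with $|\lambda|_\infty\ge T$ belongs to $\Lambda(x)$ for all $x$ near $y$. Then there are inputs $x^0\ne y$, arbitrarily close to $y$, for which $u=0$ is the unique minimizer for every $\gamma>0$. If $|\lambda|_\infty>T$, there is a nonempty open set of inputs on which the labels are missed for every $\gamma>0$.*

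Put $g(u)=f(y,u)$. Since $\sigma$ is Lipschitz,

$$
|f(x,u)-g(u)|\le C(\|u\|+\|u\|^2)\,|x-y|,\qquad |g(u)|\le C(\|u\|+\|u\|^2). \tag{4}
$$

The proof uses two lemmas. The first steers exactly with almost minimal *length* $\int|x'|$.

**Lemma 1.** *(i) Let $L\ge1$, and let $V_1,\dots,V_n$ satisfy $|V_k|=1$ and*

$$
\phi(V):=\min\Big\{\sum_kc_k:\ V=\sum_kc_kV_k,\ c_k\ge0\Big\}\le L|V|\quad\text{for all }V\in(\mathbb R^d)^N .
$$

*Suppose that $|f(x,u_k)-V_k|\le\eta\le1/(2L)$ for $|x-y|\le R$. Then any $z,z'$ within distance $R/(8L)$ of $y$ are joined by a control with values in $\{u_1,\dots,u_n\}$, with duration and length at most $\phi(z'-z)+4\eta L^2|z'-z|$.*

*(ii) If $T_*(y)<L$, then any $z,z'$ in some neighborhood of $y$ are joined by uniformly bounded controls, with duration and length at most $L|z'-z|$.*

**Proof of Lemma 1.** (i) Let $r=|z'-z|$. Take an optimal representation $z'-z=\sum c_kV_k$ and apply each $u_k$ in turn for time $c_k$. The endpoint misses $z'$ by at most $\eta Lr\le r/2$. Repeat with the remaining error.

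The errors decrease geometrically, so $z'$ is reached in total time at most $\phi(z'-z)+2\eta L^2r\le2Lr$. The speed is at most $1+\eta$, which gives the bound on the length. These estimates hold until the state first leaves the ball $|x-y|\le R$. They bound the length by $3Lr\le3R/4$, so it never leaves.

(ii) Choose $L_1\in(T_*(y),L)$. Write each $\mathbf 1_{\{j\}}$ as a sum of nonzero $v^k\in\mathcal F(y)$ with $\sum|v^k|<L_1$. Placing $\pm v^k/|v^k|$ in each of the $d$ coordinates gives vectors $V_k=g(u_k)$ with $\phi\le L_1|\cdot|$. Apply (i) with $L_1$, a small $\eta$, and a radius $R$ supplied by continuity. □

The second lemma says that slow motion can be accelerated at almost no extra control cost per distance travelled.

**Lemma 2.** *Let $\mu(u)=|g(u)|+\|u\|^2$ and $\kappa\ge1$. There are a linear map $\Theta$ and a constant $C$ such that $\mu(u)\le1$ implies*

$$
\big|\kappa^{-1}g(\Theta u)-g(u)\big|+\big|\kappa^{-1}\|\Theta u\|^2-\|u\|^2\big|\le C\mu(u)^{3/2}.
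$$

**Proof of Lemma 2.** The map $g$ is linear in $W$, with coefficients that are $C^2$ in the other parameters. Hence $g(u)=Bu+q(u)+O(\|u\|^3)$ on bounded sets, with $B$ linear and $q$ homogeneous quadratic. Let $\Pi$ be the orthogonal projection onto $(\ker B)^\perp$. Then $\|\Pi u\|\le C|Bu|\le C\mu(u)$. For $\Theta=\kappa\Pi+\sqrt\kappa\,(I-\Pi)$ we have

$$
B\Theta u=\kappa Bu,\qquad q(\Theta u)=\kappa q(u)+O(\|u\|\|\Pi u\|),\qquad
\|\Theta u\|^2=\kappa\|u\|^2+(\kappa^2-\kappa)\|\Pi u\|^2 .
$$

Since $\|u\|\le\mu(u)^{1/2}$, the estimate follows. □

**Proof of Theorem 1.** For (a) and (c), let $r=|x^0-y|$. Since $J_0(0)=Tr$, only controls with $J_0(u)\le(T+1)r$ matter. They satisfy $E\le(T+2)r$. Let $t_*$ be a time at which $E$ is minimal.

*Part (c).* For small $r$, independent of $\gamma$, the state stays where $\lambda\in\Lambda(x)$. Thus $|x'|\ge\lambda^\top(x')^{(1)}$. Integrating up to $t_*$ and using $\int_0^T E\ge TE(t_*)$ gives

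$$
J_0(u)\ge\lambda^\top(y-x^0)^{(1)}-(|\lambda|_\infty-T)E(t_*)+\frac1{2\gamma}\int_0^T\|u\|^2 . \tag{5}
$$

If $|\lambda|_\infty>T$, the small displacements with $\lambda^\top(y-x^0)^{(1)}>T|y-x^0|$ form a nonempty open set. On this set, (5) keeps $E(t_*)$ away from zero along minimizing sequences.

For the first assertion, rescale $\lambda$ so that $\lambda_j=|\lambda|_\infty=T$ for some $j$. Obtain $x^0$ from $y$ by lowering the first coordinate of $y_j$ by $r$. Then (5) reads $J_0(u)\ge J_0(0)+\frac1{2\gamma}\int\|u\|^2$.

*Part (a).* Choose $\lambda\in\Lambda(y)$ with $\lambda_j=|\lambda|_\infty=T$, and define $x^0$ in the same way. By (4), $|x'-g(u)|\le C\sqrt r\,(E+\|u\|^2)$ for $r\le1$. If $r$ is small in terms of $\gamma$, it follows that

$$
\lambda^\top(x')^{(1)}\le|x'|+(T+1)|x'-g(u)|\le|x'|+E+\frac1{4\gamma}\|u\|^2 .
$$

Integration up to $t_*$ yields

$$
J_0(u)\ge Tr-TE(t_*)+\frac1{4\gamma}\int_0^T\|u\|^2 .
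$$

A minimizing sequence with $\min_tE_n(t)\to0$ would therefore tend to zero in $L^2$. By (4), its states would converge uniformly to $x^0\neq y$, a contradiction.

*Part (b).* Fix $T_*(y)<L<S<T$, and fix $\kappa>1$ with $\beta:=1-1/\kappa-L/S>0$. The constants below do not depend on $\gamma$, $r$, $t$ or $u$.

Apply Lemma 1(ii) with a constant slightly below $L$. The remaining terms of (1) contribute $O(|z-y|^2+|z-y|/\gamma)$. Hence there is $\gamma_0\ge1$ such that, for $\gamma\ge\gamma_0$ and $z$ in a fixed neighborhood of $y$,

$$
z\text{ can be steered to }y\text{ with duration and total cost at most }L|z-y|. \tag{6}
$$

Call $u$ *$\varepsilon$-optimal* if $J_0(u)\le\inf J_0+\varepsilon$. Changing such a control after time $t$ cannot lower $J_t$ by more than $\varepsilon$.

*Step 1.* We claim that there are $c_1\in(0,1]$ and $C_1$ with the following property. Let $\gamma\ge\gamma_0$, $0<r\le c_1\gamma^{-3}$ and $\Delta=\gamma r^{4/3}$. If $u$ is $\Delta$-optimal, $t\le T-S$ and $E(t)\le r$, then

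$$
J_t(u)\le(L+1)r,\qquad G:=\int_t^TE\le C_1\Delta . \tag{7}
$$

The first bound follows from (6) and $\Delta\le r$. Together with (4), it gives on $[t,T]$

$$
E\le Cr,\qquad \int\|u\|^2\le C\gamma r,\qquad \int|x'-g(u)|\le Cr\sqrt{\gamma r}\le C\Delta,\qquad \int\mu(u)\le C\gamma r .
$$

Let $t_*$ minimize $E$ on $[t,T]$, so that $E(t_*)\le G/S$. Put $Z=\{s\in[t,t_*]:\mu(u(s))\le r^{2/3}\}$. The rest of $[t,t_*]$ has measure at most $C\gamma r^{1/3}$.

Let $\omega=1/\kappa$ on $Z$ and $\omega=1$ elsewhere. Using the bi-Lipschitz time change $\psi(s)=t+\int_t^s\omega$, define

$$
\hat u(\psi(s))=\begin{cases}\Theta u(s),&s\in Z,\\ u(s),&s\in[t,t_*]\setminus Z.\end{cases}
$$

Lemma 2 gives

$$
\int_t^{t_*}\big|\omega\,g(\hat u\circ\psi)-g(u)\big|+\big|\omega\|\hat u\circ\psi\|^2-\|u\|^2\big|\le Cr^{1/3}\int\mu(u)\le C\Delta .
$$

In particular, $\int|g(\hat u)|\le Cr$ and $\int\|\hat u\|^2\le C\gamma r$. Let $\hat x$ be the state generated by $\hat u$ from $x(t)$. Gronwall's inequality and (4) give $|\hat x-y|\le Cr$, and then $\int|\hat x'-g(\hat u)|\le C\Delta$. Consequently

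$$
\int_t^{t_*}|(\hat x\circ\psi)'-x'|\le C\Delta .
$$

Thus length and control cost have increased by at most $C\Delta$, and $|\hat x\circ\psi-x|\le C\Delta$. The new integrated error is at most

$$
\int_t^{t_*}\omega E+C\Delta\le G/\kappa+Cr\cdot\gamma r^{1/3}+C\Delta\le G/\kappa+C\Delta .
$$

From $\hat x(\psi(t_*))$, steer to $y$ by (6), at cost at most $LG/S+C\Delta$, and then use the zero control. For small $c_1$ this is allowed, and the whole motion takes time at most $(T-t)/\kappa+C\gamma r^{1/3}\le T-t$. The new control costs at most $J_t(u)-\beta G+C\Delta$. Since $u$ is $\Delta$-optimal, (7) follows.

*Step 2.* Put $C_2=10C_1$, and choose $c\le c_1$ with $C_2c^{1/3}\le(T-S)/2$. Suppose that $E(s_0)\le r\le c\gamma^{-3}$ at a time $s_0\le s\le(T-S)/2$. Let $r_i=2^{-i}r$.

If $E(s_i)\le r_i$ and $u$ is $\gamma r_i^{4/3}$-optimal, averaging (7) gives a time $s_{i+1}\in[s_i,s_i+2C_1\gamma r_i^{1/3}]$ with $E(s_{i+1})\le r_{i+1}$. The increments sum to at most $C_2\gamma r^{1/3}$, so all these times are at most $T-S$.

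For each fixed $i$, all late members of a minimizing sequence are accurate enough for $i$ steps, and then $J_{s_i}\le(L+1)r_i$. Therefore, for every minimizing sequence,

$$
\min_{[0,s]}E_n\le r\ \text{ for all large }n\quad\Longrightarrow\quad J_{s+C_2\gamma r^{1/3}}(u_n)\to0 . \tag{8}
$$

Taking $s=0$ and $r=|x^0-y|$ proves (b). □

## 3. The Critical Horizon for Trained $A$

In this section the labels are pairwise distinct. Inputs are *admissible* if they are pairwise distinct and, when $d=1$, ordered like the labels. By uniqueness for the ODE, admissibility is preserved along trajectories and is necessary for an exact fit.

Let $\mathcal H(y)$ be the family of index sets $\{j:a^\top y_j+b>0\}$. The Tukey depth [10] of $y_j$ and the largest depth of a label are

$$
\operatorname{dep}_j(y)=\min\{\#I:\ j\in I\in\mathcal H(y)\},\qquad \operatorname{dep}(y)=\max_j\operatorname{dep}_j(y).
$$

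The labels are in *general position* if any $d+1$ or fewer of them are affinely independent. We distinguish two cases.

- **(I)** $p=1$, $\sigma$ is logistic, and the labels are in general position. Put $\bar T=2\lfloor\max(N-d,0)/2\rfloor+1$.
- **(II)** $\sigma$ is logistic or $\tanh$, and $p\ge2$ or $N=1$. Put $\bar T=1$.

**Theorem 2.** *Let $A$ be trained and let the labels be pairwise distinct.*

*(a) If $p=1$ and $\sigma$ is monotone, then $T_*(y)\ge2\operatorname{dep}(y)-1$. Equality holds for the logistic function. In case (II), $T_*(y)=1$.*

*(b) In cases (I) and (II), let $T>\bar T$, let $x^0$ be admissible and let $\tau\in(0,T)$. Then $\mathbf P(T,\gamma)$ has the finite-time turnpike property from time $\tau$ for all sufficiently large $\gamma$.*

*(c) In both cases, for all $N$, $d$ and $T\le\bar T$, there are labels and admissible inputs $x^0\ne y$ for which $u=0$ is the unique minimizer for every $\gamma>0$.*

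We need the following elementary facts on half-spaces. The construction in (iii) is that of Gale's lemma [11].

**Lemma 3.** *(i) If $y$ is in general position, then $\mathcal H(x)=\mathcal H(y)$ for $x$ near $y$.*

*(ii) If $y$ is in general position, then $\operatorname{dep}(y)\le1+\lfloor\max(N-d,0)/2\rfloor$.*

*(iii) Equality in (ii) occurs for all $N$ and $d$.*

**Proof of Lemma 3.** (i) Each set in $\mathcal H(y)$ can be separated strictly from its complement, so it persists near $y$. Conversely, suppose that $I\in\mathcal H(x^n)$ with $x^n\to y$. A limit of normalized separating functions is a nonzero affine function that is nonnegative at the labels in $I$ and nonpositive at the others. The labels where it vanishes are affinely independent. A small perturbation therefore makes the separation strict, and $I\in\mathcal H(y)$.

If $N\le d+1$, all depths are $1$. For (ii) and (iii) we may thus assume $N>d+1$.

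(ii) Take the hyperplane through $y_j$ and $d-1$ other labels. One open side contains at most $\lfloor(N-d)/2\rfloor$ labels. Perturb the hyperplane so that only $y_j$ joins that side.

(iii) Let $y_N=0$ and $y_i=(-1)^is_i(1,i,\dots,i^{d-1})$ for $i<N$. Any $d$ of the latter vectors are linearly independent, so generic $s_i>0$ give general position. For generic $a$, the sign of $a^\top y_i$ is that of $(-1)^iP(i)\ne0$, where $\deg P<d$. This sequence changes sign at least $N-d-1$ times, so it has at least $\lfloor(N-d)/2\rfloor$ positive terms. Every half-space $a^\top\xi+b>0$ containing $y_N$ contains the corresponding labels. □

**Proof of Theorem 2.** *Part (a).* Let $p=1$, and consider the condition

$$
\Big|\sum_{i\in I}\lambda_i\Big|\le\#I\qquad\text{for all }I\in\mathcal H(y). \tag{9}
$$

For $v\in\mathcal F(y)$, monotonicity puts the sets $\{v>s\}$ and $\{v<-s\}$ in $\mathcal H(y)$. Moreover,

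$$
v=\int_0^\infty\big(\mathbf 1_{\{v>s\}}-\mathbf 1_{\{v<-s\}}\big)ds,\qquad
|v|=\int_0^\infty\big(\#\{v>s\}+\#\{v<-s\}\big)ds .
$$

So (9) implies $\lambda\in\Lambda(y)$. For the logistic function, every $\mathbf 1_I$ with $I\in\mathcal H(y)$ is a limit of elements of $\mathcal F(y)$. In that case (9) characterizes $\Lambda(y)$.

Let $k=\operatorname{dep}_j(y)$. Set $\lambda_j=2k-1$ and $\lambda_i=-1$ for $i\ne j$. The sum over $I$ is $-\#I$ if $j\notin I$. If $j\in I$, it is $2k-\#I$ and $\#I\ge k$. Hence (9) holds, which proves the lower bound.

For the upper bound, take $I\ni j$ in $\mathcal H(y)$ with $\#I=k$, cut out by a direction $a$ for which all $a^\top y_i$ differ. By minimality, $y_j$ has the smallest projection in $I$. Thus $I\setminus\{j\}\in\mathcal H(y)$, and (9) forces $|\lambda_j|\le k+(k-1)$.

In case (II) with $N\ge2$, choose $a$ so that all $a^\top y_i$ differ by at least $2$. As $s\to\infty$, the values of

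$$
\xi\mapsto\sigma\big(s(a^\top(\xi-y_j)+1)\big)-\sigma\big(s(a^\top(\xi-y_j)-1)\big) \tag{10}
$$

at the labels tend to a positive multiple of $\mathbf 1_{\{j\}}$. Hence $\Lambda(y)=[-1,1]^N$. For $N=1$, a constant neuron gives the same conclusion.

*Part (c).* In both cases $\Lambda(x)$ is constant near $y$. In case (I) this follows from (9) and Lemma 3(i). Choose labels with $T_*(y)=\bar T$, using Lemma 3(iii) in case (I), and apply Theorem 1(c).

*Part (b).* We have $T_*(y)\le\bar T<T$. Take $S$ from the proof of Theorem 1(b). It suffices to treat $\tau\le(T-S)/2$.

*Step 1: entering a fixed neighborhood of $y$.* Let $D(z,z')$ be the infimum of the lengths of trajectories from $z$ to $z'$, of any duration. We claim that

$$
D(z,y)\le\bar T|z-y|\qquad\text{for all admissible }z. \tag{11}
$$

There are $z'$ arbitrarily close to $z$ such that no two samples collide on the segment from $z'$ to $y$. Indeed, a collision requires $z_i'-z_j'$ to be a nonpositive multiple of $y_i-y_j$. This is nongeneric for $d\ge2$ and is excluded by the ordering for $d=1$.

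On this segment $T_*$ is finite by (a), and $T_*\le\bar T$ at all but finitely many points. In case (I), the reason is that the Gram determinants expressing general position are polynomials along the segment and do not vanish at $y$. Apply Lemma 1(ii) at the points of the segment. On each compact subsegment without exceptional points, it bounds $D$ by $\bar T$ times the length. It also crosses each exceptional point, and joins $z$ to $z'$, with arbitrarily small length. Letting $z'\to z$ proves (11).

Applying (11) at a time where $E$ is minimal gives, for every control,

$$
J_0(u)\ge D(x^0,y)+(1-\bar T/T)\int_0^TE .
$$

On the other hand, $\limsup_{\gamma\to\infty}\inf J_0\le D(x^0,y)$. To see this, take an almost shortest trajectory and traverse it very quickly by scaling $W$. Then choose $\gamma$ so large that its control cost is negligible.

Consequently, for each fixed $r_1>0$ and all large $\gamma$, every sufficiently accurate control reaches $E\le r_1$ by time $\tau/3$.

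*Step 2: fast decay.* On a ball $|x-y|\le R$ we have $\rho_x=\rho_y=:\rho$. In Lemma 1(i), let the $V_k$ be the vectors $\pm\mathbf 1_I/\#I$, placed in each of the $d$ coordinates. Here $I$ runs over the nonempty sets of $\mathcal H(y)$ in case (I), and over singletons in case (II). The description of $\Lambda(y)$ in (a) gives $\phi=\rho$ by duality.

Both activations saturate exponentially. After decreasing $R$, the neurons used in (a) therefore give $\eta=1/\gamma$ on this ball, with $\|W\|\le C$ and $\|(A,b)\|\le C\log\gamma$. Run the control from Lemma 1(i) faster by the factor $\sqrt\gamma$, by scaling $W$. If $|z-y|\le r$ and $r$ is small, it steers $z$ to $y$ in time at most $Cr\gamma^{-1/2}$ with $\|u\|^2\le C\gamma$. Its total cost is at most

$$
\rho(y-z)+Cr\gamma^{-1/2}. \tag{12}
$$

Now let $u$ be $r\gamma^{-1/2}$-optimal, with $E(t)\le r\le r_1$ and $t\le T-S$. If $r_1$ is small, independently of $\gamma$, then (12) keeps the state in the ball on $[t,T]$. There $|x'|=\rho(x')$ by (3). Let $G=\int_t^TE$, and let $t_*$ minimize $E$ on $[t,T]$. Then

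$$
J_t(u)\ge G+\rho\big(x(t_*)-x(t)\big)\ge\rho\big(y-x(t)\big)+\big(1-T_*(y)/S\big)G .
$$

Comparison with (12) gives $G\le Cr\gamma^{-1/2}$. So $E$ drops to $r/2$ within time $C\gamma^{-1/2}$. After $O(\log\gamma)$ halvings we have $E\le\gamma^{-4}$. For large $\gamma$, this happens by time $2\tau/3$ for all late members of any minimizing sequence.

*Step 3: exact arrival.* Apply (8) with $s=2\tau/3$ and $r=\gamma^{-4}$. For large $\gamma$ we have $r\le c\gamma^{-3}$, and the additional time $C_2\gamma^{-1/3}$ is at most $\tau/3$. □

**Example.** Let $d=p=1$, let $\sigma$ be logistic and let $y_j=j$. The order of the samples is preserved, so (5) holds for all admissible inputs whenever $\lambda$ satisfies (9).

If $N$ is odd and only the middle input is displaced, by $1/2$, then $u=0$ is the unique minimizer for all $T\le N$ and all $\gamma$. For every $T>N$, a large $\gamma$ gives arrival as early as we wish.

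Random displacements also need a horizon of order $N$. Let $x_j^0=j-\delta_j$ with independent uniform $\delta_j\in\{\pm1/3\}$. Choose $\lambda$ with total sum zero and partial sums $\min(i,N-i)\operatorname{sign}(\delta_i-\delta_{i+1})$. It satisfies (9), and

$$
\lambda^\top\delta=\sum_{i<N}\min(i,N-i)\,|\delta_i-\delta_{i+1}| .
$$

This sum has mean $\lfloor N^2/4\rfloor/3$ and variance $O(N^3)$, while $J_0(0)=TN/3$. By (5), with probability tending to one, the labels are missed for all $T\le N/5$ and all $\gamma$.

## 4. The Critical Horizon for Fixed $A$

Section 3 of [1] fixes $A$ in order to study the existence of solutions. We show that this can increase the critical horizon enormously. Let

$$
\ell=\max_{i,j,k}|a_i^\top(y_j-y_k)| .
$$

Let $\nu(m)$ be the number of distinct sums of fewer than $m$ columns of $A$, where repetitions and the empty sum are allowed. We write $\operatorname{Bin}(m,s)$ for a binomial random variable and use $1/0=\infty$.

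**Theorem 3.** *Let $A$ be fixed and let $\sigma$ be logistic.*

*(a) For all labels and every integer $m\ge0$ with $\nu(m)<N$,*

$$
T_*(y)\ge\frac1{\Pr[\operatorname{Bin}(m,e^{-\ell})<p]}\ge2^{1-p}\exp\big(\tfrac12e^{-\ell}m\big). \tag{13}
$$

*In particular, $T_*(y)\ge2^{-p}\exp(\frac12e^{-\ell}N^{1/p})$ for every $A$. If $A$ has integer entries of modulus at most $M$, with $M\ge1$, then*

$$
T_*(y)\ge2^{-p}\exp\Big(\frac{e^{-\ell}}{4M}N^{1/d}\Big).
$$

*(b) For $y$ in an open dense set, both conclusions of Theorem 1(c) hold for every $T$ strictly below the first bound in (13).*

*(c) Let $N\ge2$ and $p\le N$. Suppose that all columns of $A$ equal $a$, and that the numbers $a^\top y_j$ are equally spaced with $0<\ell\le1$. Then*

$$
2^{-N}\,\ell^{-(N-p)}\le T_*(y)\le(16e^3)^N\,\ell^{-(N-p)} .
$$

The outer weights are unbounded and neurons may cancel, so it is not enough to approximate each neuron separately. The proof approximates their sum with a small *relative* error at every label.

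**Proof of Theorem 3.** *Part (a).* Define

$$
h_i(\xi)=1-\frac{e^{-a_i^\top\xi}}{\max_je^{-a_i^\top y_j}} .
$$

At the labels, $0\le h_i\le1-e^{-\ell}$. The function $\sigma(a_i^\top\xi+b_i)$ is a positive multiple of $1/(1-\theta_ih_i(\xi))$, where $\theta_i$ runs through $(0,1)$ as $b_i$ runs through $\mathbb R$. Thus $\mathcal F(y)$ consists of the vectors $v=(F(y_j))_j$ with

$$
F=\sum_{i=1}^p\frac{c_i}{1-\theta_ih_i}=\frac PQ,\qquad Q=\prod_{i=1}^p(1-\theta_ih_i). \tag{14}
$$

Here $P$ is a polynomial of degree less than $p$ in $h_1,\dots,h_p$.

Let $\pi=\Pr[\operatorname{Bin}(m,e^{-\ell})<p]$. If $m<p$, then $\pi=1$ and the first inequality in (13) is trivial. Otherwise, truncate the power series of $1/Q$:

$$
U=\sum_{k_1+\dots+k_p\le m-p}\ \prod_{i=1}^p(\theta_ih_i)^{k_i}.
$$

At a given label, put $z_i=\theta_ih_i$. Let $K_1,\dots,K_p$ be independent with $\Pr[K_i=k]=(1-z_i)z_i^k$ for $k\ge0$. Then

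$$
1-QU=\Pr[K_1+\dots+K_p>m-p].
$$

This probability increases with each $z_i$. When all $z_i$ equal $1-e^{-\ell}$, it is the probability that independent trials with success probability $e^{-\ell}$ give fewer than $p$ successes in $m$ attempts. Hence $0\le1-QU\le\pi$ at every label.

The function $FQU=PU$ has degree less than $m$ in the $h_i$. It therefore lies in the span of the functions $e^{-\alpha^\top\xi}$, where $\alpha$ is a sum of fewer than $m$ columns of $A$. This space does not depend on $c$ or $\theta$, and its dimension is at most $\nu(m)<N$. Choose $\lambda$ with $|\lambda|_\infty=1$ that annihilates its values at the labels. For every $v\in\mathcal F(y)$,

$$
|\lambda^\top v|=\Big|\sum_j\lambda_jv_j\,(1-QU)(y_j)\Big|\le\pi|v| .
$$

This proves $T_*(y)\ge1/\pi$. Markov's inequality, applied to $2^{-\operatorname{Bin}(m,e^{-\ell})}$, gives $\pi\le2^{p-1}(1-e^{-\ell}/2)^m$. This completes (13).

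In general $\nu(m)\le m^p$, so we may take $m=\lceil N^{1/p}\rceil-1$. For integer entries and $m\ge1$ we have $\nu(m)\le(2M(m-1)+1)^d<(2Mm)^d$, so we may take $m=\lfloor N^{1/d}/(2M)\rfloor$. In both cases, rounding loses at most a factor $e^{1/2}<2$.

*Part (b).* By analyticity, the matrix $(e^{-\alpha^\top y_j})_{\alpha,j}$ has its maximal rank on an open dense set. Near such a $y$, the annihilating vector $\lambda(x)$ can be chosen continuously. For $v\in\mathcal F(x)$,

$$
|\lambda(y)^\top v|\le\big(\pi(x)+|\lambda(x)-\lambda(y)|_\infty\big)|v| .
$$

Since $\pi(x)$ is continuous, $T'\lambda(y)\in\Lambda(x)$ near $y$ whenever $T<T'<1/\pi(y)$. Theorem 1(c) applies.

*Part (c).* Put $n=N-p$. Since $\nu(m)=m$, we may take $m=N-1$ in (13). The event there requires at least $n$ failures, so $\pi\le\binom{N-1}{n}\ell^n$. This proves the lower bound.

For the upper bound, all $h_i$ coincide. After relabeling, their values at the labels are

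$$
\zeta_j=1-e^{-\ell(j-1)/(N-1)},\qquad 0\le\zeta_j\le\min(\ell,1-1/e).
$$

For distinct $\theta_i$, partial fractions show that (14) produces every numerator of degree less than $p$. If $n=0$, this gives $\mathcal F(y)=\mathbb R^N$ and $T_*(y)=1$.

Let $n\ge1$ and $\lambda\in\Lambda(y)$. Letting $\theta_1\to\theta$ and $\theta_2,\dots,\theta_p\to0$, we obtain

$$
\Big|\sum_j\frac{\lambda_j\zeta_j^{\,i}}{1-\theta\zeta_j}\Big|\le eN\ell^i\qquad(0\le i<p,\ \ 0\le\theta\le1). \tag{15}
$$

Let $\vartheta_k=k/n$ and $Q_0(\zeta)=\prod_{k=0}^n(1-\vartheta_k\zeta)$. For $0\le i'\le n$, with $0^0=1$,

$$
\frac{\zeta^{i'}}{Q_0(\zeta)}=\sum_{k=0}^n\frac{\vartheta_k^{\,n-i'}}{\prod_{l\ne k}(\vartheta_k-\vartheta_l)}\cdot\frac1{1-\vartheta_k\zeta}.
$$

The moduli of these coefficients sum to at most $(2n)^n/n!\le(2e)^n$. Write each $s\in\{0,\dots,N-1\}$ as $i+i'$ with $i=\max(0,s-n)$. Then (15) gives

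$$
\Big|\sum_j\frac{\lambda_j\zeta_j^{\,s}}{Q_0(\zeta_j)}\Big|\le eN(2e)^n\ell^{s-n}.
$$

Now fix $j$ and expand $\prod_{l\ne j}(\zeta-\zeta_l)=\sum_sq_s\zeta^s$. We have $\sum_s|q_s|\ell^s\le(2\ell)^{N-1}$ and $0<Q_0(\zeta_j)\le1$. Therefore

$$
|\lambda_j|\prod_{l\ne j}|\zeta_j-\zeta_l|\le eN(2e)^n(2\ell)^{N-1}\ell^{-n}.
$$

Finally, $|\zeta_j-\zeta_l|\ge\ell|j-l|/(e(N-1))$ and $(j-1)!\,(N-j)!\ge((N-1)/(2e))^{N-1}$. The product on the left is thus at least $(\ell/(2e^2))^{N-1}$. It follows that $|\lambda_j|\le eN(8e^3)^{N-1}\ell^{-n}\le(16e^3)^N\ell^{-n}$. □

Since $\tanh z=2/(1+e^{-2z})-1$, and a constant is a logistic neuron with zero inner weight, (13) also holds for $\tanh$ with $p+1$ and $2\ell$ in place of $p$ and $\ell$.

## 5. Discussion

The finite-time turnpike property extends to $t_0=0$, but the horizon then becomes a parameter that the penalty cannot replace. For logistic networks and an odd number $N$ of distinct labels in $[0,1]$, the results are as follows.

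| Architecture | Critical horizon $T_*(y)$ |
|---|---|
| $A$ trained, $p\ge2$ | $1$ |
| $A$ trained, $p=1$ | $N$ |
| $A$ fixed, all $a_i=1$ | at least $2^{-p}e^{N/(2e)}$ |

None of these thresholds comes from a lack of controllability. In the last row, $\mathcal F(y)$ spans $\mathbb R^N$ because Cauchy matrices are invertible. So in all three cases, Lemma 1 and a scaling of $W$ fit all nearby inputs in arbitrarily short time. The obstruction comes from the term $|x'|$ in the loss, and our lower bounds do not concern losses without it.

Some questions remain open. The global result, Theorem 2(b), covers only cases (I) and (II). For other architectures, Theorem 1(b) gives a neighborhood that shrinks as $\gamma$ grows. The failing inputs for fixed $A$ may have to be very close to the labels, and we have a matching upper bound only in the setting of Theorem 3(c). We also do not know whether the bound for integer matrices extends to all bounded real matrices $A$.
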